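# Partial Monitoring with Prior Information against Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of a nontrivial finite partial-monitoring game grows like $T^{1/2}$, $T^{2/3}$ or $T$, and the exponent is the same for stochastic, oblivious and adaptive opponents. We show that both statements fail once the learner has prior information. The prior is a convex set of outcome distributions, such as a confidence ellipsoid, and the opponent may behave arbitrarily as long as its running average stays close to this set. For every non-degenerate game and prior, we determine the minimax regret against all three opponents up to logarithmic factors. When "close" means the scale of sampling error, there are six classes of nontrivial games, and two new rates appear: $T^{3/5}$ and $T^{3/4}$. In a dynamic pricing game with three prices and a known mean valuation, the regret has order $T^{1/2}$ against stochastic opponents, $T^{3/5}$ against oblivious ones, and $T^{2/3}$ against adaptive ones.

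## 1 Introduction

In *partial monitoring*, a learner and an opponent repeatedly choose an action and an outcome. The pair determines a loss, which the learner does not see, and a feedback symbol, which she does. Her *regret* after $T$ rounds is her total loss minus that of the best single action.

The standard example is *dynamic pricing*. A seller posts a price and learns only whether the customer bought, although her loss depends on how much the customer would have paid. A seller usually knows something about her market, for instance the average valuation. Such knowledge can exclude difficult distributions, and it can stand in for feedback that is expensive or impossible to obtain.

Three kinds of opponents are commonly studied. A *stochastic* opponent draws all outcomes from one distribution, an *oblivious* one fixes its behavior in advance, and an *adaptive* one reacts to the learner's past actions. Vanchinathan, Bartók and Krause [1] introduced prior information for stochastic opponents, in the form of an ellipsoid containing the outcome distribution, and asked for an extension to adversaries.

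An adversary has no single outcome distribution, but it does have outcome frequencies. We therefore require its running average to agree with the prior at all times, up to a slack. Individual rounds are unrestricted, and an iid sample from a distribution in the prior qualifies with slack about $\sqrt T$. We ask how much of the value of the prior survives against such opponents.

**Related work** Regret bounds for finite games go back to Piccolboni and Schindelhauer [2] and Cesa-Bianchi et al. [3]. Bartók et al. [4] classified games against stochastic opponents as trivial, easy, hard or hopeless. The same classification was then established for adversaries [5, 6, 7].

After [1], Kirschner et al. [8] classified stochastic games with convex, possibly low-dimensional, parameter sets. They found the same four classes, and the stochastic part of our theorem is essentially theirs. Di Gennaro et al. [9] obtained the usual rates against adversaries that must choose from a full-dimensional convex set *in every round*. Other exponents are known for infinite outcome sets and for Rustichini's notion of regret [10]. The general characterizations in [10, 11] reduce the game to a single round, so they do not express a constraint that links different rounds. Rakhlin et al. [12] studied such constraints under full information.

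**Our contributions** We classify games with prior information against all three opponents, including the dependence on the slack (Theorem 1). There are three main findings.

- A prior that makes a game easy by *excluding difficult distributions* keeps its full value, even against adaptive opponents that visit those distributions.
- A prior that *replaces feedback* is worth less, because an adversary can make the remaining feedback lag behind the losses. This produces the rate $T^{3/4}$.
- If the missing feedback can be bought, the rate becomes $T^{3/5}$ against oblivious opponents and $T^{2/3}$ against adaptive ones.

We borrow several tools. Lemma 1 adapts the trees of Lattimore and Szepesvári [13], and our potential function comes from the perturbed-leader method [14, 15]. The sampler in Section 3.2 is a variant of the exponential Bernoulli race of Dughmi et al. [16]. The lower bounds start from the block construction for delayed feedback [17]. Counting recent losses twice resembles optimistic online learning [18], and using negative regret to pay for noisy estimates resembles [19].

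## 2 Problem setup

We use the notation of [1, 4]. A game has a loss matrix $L\in[0,1]^{N\times M}$ with rows $\ell_i^\top$ and a feedback table $H$. The *signal matrix* $S_i$ has one row for each symbol that action $i$ can produce, namely the indicator of the outcomes that produce it.

In round $t$, the opponent chooses a distribution $p_t$ in the simplex $\Delta_M$, and the learner simultaneously chooses an action $I_t$. An outcome $X_t$, written as a unit vector, is drawn from $p_t$, and the learner observes $Y_t=S_{I_t}X_t$. With $P_t=p_1+\dots+p_t$, the regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell_{I_t}^\top p_t-\min_i\ell_i^\top P_T\Big].$$

The *prior* is a compact convex set $K\subseteq\Delta_M$. It may have any dimension.

**Definition 1** (Opponents). *A* stochastic *opponent uses the same $p_t=p\in K$ in every round. An* oblivious *opponent fixes $p_1,\dots,p_T$ in advance. An* adaptive *opponent chooses $p_t$, possibly at random, after seeing the earlier actions and outcomes. An opponent has* slack $D$ *if it always satisfies*
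$$\min_{y\in tK}\|P_t-y\|_1\le D\qquad\text{for all }t\le T.$$

The learner knows $L,H,K,D$ and $T$. The *minimax regret* against a class of opponents is the infimum over learners of the supremum of $R_T$ over that class.

**Definition 2** (Cells and neighbors, after [4]). *The* cell *of action $i$ is $\mathcal C_i=\{p\in K:\ell_i^\top p\le\ell_j^\top p\text{ for all }j\}$. Let $\mathcal A$ be the set of actions with nonempty cells, and let $n=|\mathcal A|$. Actions $a,b\in\mathcal A$ are* neighbors *if $\dim(\mathcal C_a\cap\mathcal C_b)=\dim K-1$.*

Like [1], we exclude degenerate cells. We also assume that the prior does not rule out any outcome.

**Assumption 1.** *The nonempty cells are distinct and have dimension $\dim K$. Some point of $K$ has only positive coordinates.*

Write $\phi(y)=\min_{a\in\mathcal A}\ell_a^\top y$ and $\operatorname{gap}_a(y)=\ell_a^\top y-\phi(y)$. The linear functionals that vanish on the prior form the space $W=\{w:w^\top p=0\text{ for all }p\in K\}$. Comparing $P_t$ with the nearest point of $tK$ gives
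$$\min_i\ell_i^\top P_T\ge\phi(P_T)-D,\qquad |w^\top P_t|\le\|w\|_\infty D\quad(w\in W).\tag{1}$$
If $n=1$, a constant action therefore has regret at most $D$. From now on, $n\ge2$.

There are two ways to define observability, depending on whether the prior may supply part of a loss difference.

**Definition 3** (Observability). *Let $V_{ab}=\operatorname{Im}S_a^\top+\operatorname{Im}S_b^\top$ and $V=\sum_{i=1}^N\operatorname{Im}S_i^\top$. Each condition below is required of all pairs of neighbors $a,b$.*

| | from feedback alone | from feedback and prior |
|---|---|---|
| local | $(\mathrm L)$: $\ell_a-\ell_b\in V_{ab}$ | $(\mathrm L_K)$: $\ell_a-\ell_b\in V_{ab}+W$ |
| global | $(\mathrm G)$: $\ell_a-\ell_b\in V$ | $(\mathrm G_K)$: $\ell_a-\ell_b\in V+W$ |

Condition $(\mathrm L)$ implies $(\mathrm L_K)$ and $(\mathrm G)$, and each of these implies $(\mathrm G_K)$. Even $(\mathrm L)$ depends on the prior, because only boundaries inside $K$ count. A game that satisfies it may be hopeless on the whole simplex.

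We pass from neighbors to arbitrary pairs with the following lemma, proved in Appendix A.1.

**Lemma 1.** *For every $p\in K$ there is a root $r\in\mathcal A$ such that each $a\in\mathcal A$ is joined to $r$ by a simple path of neighbors along which the expected loss under $p$ does not increase.*

Throughout, $c$ and $C$ are positive constants that depend only on $(L,H,K)$ and may change from line to line. The horizon $T$ is larger than such a constant.

## 3 TPM: Tracking algorithms for Partial Monitoring against adversaries

Our algorithms combine an update rule, which decides how often each action is tried, with a selection rule for the remaining rounds. In this section we assume $(\mathrm L_K)$. For all neighbors, fix a representation
$$\ell_a-\ell_b=S_a^\top v_{ab}-S_b^\top v_{ba}+w_{ab},\qquad w_{ab}=-w_{ba}\in W,$$
with $w_{ab}=0$ if $(\mathrm L)$ holds. The algorithms take a scale $\rho\ge\sqrt T+D$ and use
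$$\bar k=n\lceil\log_2T\rceil+1,\qquad\beta=C_1\sqrt{\log T},\qquad\alpha=12\bar k^2\beta.$$
Here $C_1$, and $C_2$ below, are sufficiently large constants.

---

**Algorithm 1** TPM

**input:** $L,H,K,T,\rho$

**for** phases $k=1,2,\dots$, until round $T$ **do**

1. Compute the widths $\rho_a$ from (2), and set $q_a=\rho/(2n\rho_a)$.
2. In each round $t$, draw $E_t\in\mathcal A\cup\{0\}$ with $\Pr(E_t=a)=q_a$. If $E_t\ne0$, play $E_t$. Otherwise use the selection rule (Section 3.2).
3. After each round, compute $\hat y_t$ from (3). End the phase if $\operatorname{gap}_a(\hat y_t)\ge\alpha\rho_a$ for some $a\in\mathcal A$.

---

### 3.1 Update rule

Let $s_k$ be the last round of phase $k$, with $s_0=0$. The *width* of action $a$ in phase $k$ is
$$\rho_a^k=\rho+\frac1\alpha\sum_{1\le j<k}\operatorname{gap}_a(\hat y_{s_j}).\tag{2}$$
It records how far behind the action has been. We omit the phase index when it is clear. We call the rounds with $E_t\neq0$ *probes*, and write $\theta=1-\sum_aq_a\ge1/2$.

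For neighbors $a,b$, the estimate
$$\hat e_t^{ab}=\frac{\mathbb I(E_t=a)}{q_a}v_{ab}^\top Y_t-\frac{\mathbb I(E_t=b)}{q_b}v_{ba}^\top Y_t$$
has conditional mean $(\ell_a-\ell_b-w_{ab})^\top p_t$. We track $P_t$ by the point of the scaled prior that best fits these estimates:
$$\hat y_t\in\arg\min_{y\in tK}\ \max_{\text{neighbors }a,b}\frac{\big|(\ell_a-\ell_b)^\top y-\sum_{s\le t}\hat e_s^{ab}\big|}{\max(\rho_a,\rho_b)}.\tag{3}$$

Since $K$ is convex, $\sum_{j<k}\hat y_{s_j}$ is a nonnegative multiple of some $p\in K$. Hence $\rho_a$ is a nondecreasing affine function of $\ell_a^\top p$. Lemma 1 thus gives each phase a root $r$, and paths to $r$ along which the widths do not increase.

Every phase but the last at least doubles a width that was smaller than $T$. So there are at most $\bar k$ phases.

### 3.2 Selection rules

Let $\tilde g_{t,a}$ be the sum of $\hat e_t^{bb'}$ over the steps $b\to b'$ of the path from $a$ to $r$. Let $\tilde G_t\in\mathbb R^{\mathcal A}$ be the sum of the vectors $\tilde g$ from the start of the phase through round $t$. Define
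$$F(x)=-\rho\log\sum_{a\in\mathcal A}e^{-x_a/\rho},\qquad\Phi(x)=\mathbb E\,F(x+Z),$$
where the $Z_a$ are independent and uniform on $[0,\rho_a]$. The gradients of $F$ and $\Phi$ are probability vectors.

**TPM-Leader** plays an action drawn from $\nabla\Phi(\tilde G_{t-1})$.

**TPM-Momentum** also requires $(\mathrm G)$. By Lemma 1, we can then write $\ell_a-\ell_r=\sum_iS_i^\top f_{ari}$ for all $a,r\in\mathcal A$. Put
$$m=\lceil\rho^3/T\rceil,\qquad\gamma=C_2\rho\log T/T,\qquad\kappa=4\lceil C_2\log T\rceil.$$
Cut each phase into blocks of $m$ rounds, the last of which may be shorter. In every round, draw a uniform action $J_t\in\{1,\dots,N\}$ and independent Bernoulli$(\gamma)$ variables $\chi_t^0,\dots,\chi_t^\kappa$. In a block that starts after round $s$, define
$$u_{t,a}=\mathbb I(E_t=0)\frac N\theta f_{arJ_t}^\top S_{J_t}X_t,\qquad U_t=\sum_{t'=s+1}^tu_{t'},\qquad\hat U_t^i=\frac1\gamma\sum_{t'=s+1}^t\chi_{t'}^iu_{t'}.$$
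If some $\chi_t^i$ equals one, the rule plays $J_t$. The learner therefore knows every $\hat U_t^i$, although she does not know $U_t$.

In the other rounds she would like to play from
$$\pi_t=\nabla\Phi(\tilde G_s+2U_{t-1}),$$
which counts the losses of the current block twice. Substituting an estimate for $U_{t-1}$ would bias this distribution. Instead she draws $Z$ and repeats the following trial.

1. Propose an action $a\sim\nabla F(\tilde G_s+2\hat U_{t-1}^0+Z)$.
2. Toss a Poisson$(2)$ number of coins. Each coin takes the next index $i\ge1$ not yet used in this round. It shows heads with probability $\frac12-(\hat U^i_{t-1,a}-\hat U^0_{t-1,a})/\rho$, clipped to $[0,1]$.
3. If no coin shows tails, stop and play $a$.

If the indices run out, she plays $r$.

## 4 Analysis

**Theorem 1.** *Let $(L,H,K)$ satisfy Assumption 1, with $n\ge2$, and let $0\le D\le T^{2/3}$. The minimax regret against opponents with slack $D$ lies between $c\,\Psi$ and $C(\Psi+D)\log^4T$, where $\Psi$ is given by the following table.*

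| Class | Conditions | Stochastic | Oblivious | Adaptive |
|---|---|---|---|---|
| 1 | $(\mathrm L)$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| 2 | $(\mathrm L_K)$ and $(\mathrm G)$, not $(\mathrm L)$ | $\sqrt T$ | $\sqrt T+(DT)^{2/5}$ | $\sqrt T+\min\{\sqrt{DT},T^{2/3}\}$ |
| 3 | $(\mathrm L_K)$, not $(\mathrm G)$ | $\sqrt T$ | $\sqrt T+\sqrt{DT}$ | $\sqrt T+\sqrt{DT}$ |
| 4 | $(\mathrm G)$, not $(\mathrm L_K)$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| 5 | $(\mathrm G_K)$ only | $T^{2/3}$ | $T^{2/3}+\sqrt{DT}$ | $T^{2/3}+\sqrt{DT}$ |
| 6 | not $(\mathrm G_K)$ | $T$ | $T$ | $T$ |

Stochastic opponents have slack zero. In the other two columns, $D\le\Psi$ except in class 1 with $D>\sqrt T$. Outside that case, the bounds match up to the logarithmic factor.

The classification also holds for individual sequences of outcomes.

**Corollary 1.** *Suppose that adversaries must choose outcomes, so that each $p_t$ is a unit vector, and let $D=\sqrt T\log T$. Up to logarithmic factors, the minimax regret in classes 1 to 6 is*

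- *$T^{1/2},\ T^{3/5},\ T^{3/4},\ T^{2/3},\ T^{3/4},\ T$ against oblivious opponents;*
- *$T^{1/2},\ T^{2/3},\ T^{3/4},\ T^{2/3},\ T^{3/4},\ T$ against adaptive opponents.*

The proofs are in the appendices. They have three main parts.

First, an action that has been far behind is rarely probed, so its loss is estimated poorly. This matters only if the action later catches up with the leader. In that case, a comparator that switches actions between phases beats every fixed action by much more than the estimation errors. Since the selection rule restarts in each phase, the learner collects enough of this advantage to pay for them.

Second, $\tilde G_t$ carries a bias of size $D$ when the prior replaces feedback. TPM-Leader pays $D/\rho$ for it in every round, which leads to $\sqrt{DT}$. Counting the current block twice makes the bias cancel to first order, leaving $D^2/\rho$ per block. Blocks of length $\rho^3/T$ can be simulated with about $\rho$ expensive observations in total. Balancing $\rho$ against $D^2T^2/\rho^4$ gives $(DT)^{2/5}$.

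Third, the lower bounds use an opponent that moves in a direction that two neighboring actions cannot see. It then returns to the prior without changing their loss difference. The move shows up in their feedback only after the loss has been suffered.

## 5 Examples

### 5.1 Dynamic pricing with a known mean

Take the pricing game of [1] with prices and valuations $1,2,3$ and cost $7/4$ for a lost sale. After scaling,
$$L=\frac12\begin{pmatrix}0&1&2\\7/4&0&1\\7/4&7/4&0\end{pmatrix},\qquad H=\begin{pmatrix}\mathrm y&\mathrm y&\mathrm y\\\mathrm n&\mathrm y&\mathrm y\\\mathrm n&\mathrm n&\mathrm y\end{pmatrix}.$$
Suppose the seller knows that the mean valuation is 2. Then $K=\{(x,1-2x,x):0\le x\le1/2\}$ is a one-dimensional ellipsoid, and $W$ is spanned by $(1,0,-1)$. The cells of prices 2, 1 and 3 are the intervals $[0,4/11]$, $[4/11,3/7]$ and $[3/7,1/2]$, so Assumption 1 holds.

We have $2(\ell_1-\ell_2)=(-7/4,1,1)\in V_{12}$. The space $V_{13}$ consists of the vectors whose first two coordinates agree, so it does not contain $2(\ell_1-\ell_3)=(-7/4,-3/4,2)$. However, $V_{13}+W=V=\mathbb R^3$. The game is in class 2, and at $D=\sqrt T$ its three rates are $T^{1/2}$, $T^{3/5}$ and $T^{2/3}$.

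Removing price 2 gives a game in class 3. To reach class 5, also make price 3 uninformative and give its feedback to a new action with constant loss 1. Classes 1, 4 and 6 occur for $K=\Delta_M$, where Theorem 1 reduces to the classical classification. Thus all six classes are nonempty.

### 5.2 Other forms of the prior

**Thin priors** The new rates do not require exact linear constraints. Let $K_\varepsilon$ be the set of distributions within $\ell_1$-distance $\varepsilon\le T^{-1/2}$ of $K$. Against adversaries with *zero* slack for this full-dimensional prior, the last two columns of the table hold with $D=\varepsilon T$.

**Priors on the final average** The constraint is needed at intermediate times. If we require only $P_T\in TK$, oblivious opponents can force regret $cT^{2/3}$ when $(\mathrm L)$ fails, and $cT$ when $(\mathrm G)$ fails.

Both claims are proved in Appendix B.

## 6 Conclusions and future work

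We determined the value of convex prior information against stochastic, oblivious and adaptive opponents. It depends on whether each loss difference is observable locally or globally, and on whether the prior is needed to observe it.

The theorem does not cover degenerate games. There, two actions may have equal losses on $K$ and different losses outside it, so a learner may profit from the opponent's return to the prior. Class 1 with slack above $\sqrt T$ also remains open, as do the exact logarithmic factors and the cost of not knowing $D$.

# A Proof of Theorem 1

## A.1 Paths and potential

Interiors are taken in the affine hull of $K$.

*Proof of Lemma 1.* At an interior point of a cell, only one action is optimal. Indeed, a loss difference that is nonnegative on the cell and zero at an interior point vanishes on $K$, so the two cells would coincide.

Let $r$ be optimal at $p$. Choose $p'$ in the interior of $\mathcal C_r$, so close to $p$ that every strict inequality between expected losses at $p$ also holds at $p'$.

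The intersection of two distinct non-neighboring cells is empty or has dimension at most $\dim K-2$, and it does not contain $p'$. For almost every $p''$ in the interior of $\mathcal C_a$, the segment from $p''$ to $p'$ therefore avoids all such intersections. The cells it traverses form a path of neighbors from $a$ to $r$.

When the segment passes from $\mathcal C_b$ to $\mathcal C_{b'}$, the functional $\ell_{b'}-\ell_b$ is zero at the crossing and nonpositive just after it. It is therefore nonpositive at $p'$, and hence at $p$. Removing any loops completes the proof. ∎

Define the norm $\|z\|_*^2=n\sum_az_a^2/\rho_a$.

**Lemma 2.** *The function $\Phi$ is concave, and for all $x,z,z'$,*
$$\Phi(x)-\Phi(0)\le\min_a(x_a+\rho_a)+\rho\log n,\tag{4}$$
$$\Phi(x+z)\ge\Phi(x)+\nabla\Phi(x)^\top z-\tfrac12\|z\|_*^2,\tag{5}$$
$$|(\nabla\Phi(x+z)-\nabla\Phi(x))^\top z'|\le\|z\|_*\|z'\|_*.\tag{6}$$

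*Proof.* Concavity is inherited from $F$. Inequality (4) follows from $F(x+Z)\le x_a+\rho_a$ and $F(Z)\ge-\rho\log n$.

Since $0\le\partial_aF\le1$, integration over $Z_a$ gives $-\partial_a^2\Phi\le1/\rho_a$. A positive semidefinite $n\times n$ matrix is at most $n$ times its diagonal. Hence $0\le-z^\top\nabla^2\Phi\,z\le\|z\|_*^2$ everywhere, which implies (5) and (6). ∎

## A.2 Validity of the update

Let $\mathbb E_t$ denote expectation given $p_t$ and everything before round $t$. In phase $k$, let $w_a$ be the sum of the vectors $w_{bb'}$ along the path from $a$ to $r$. Define
$$g_{t,a}=(\ell_a-\ell_r)^\top p_t,\qquad B_{t,a}=w_a^\top(P_t-P_{s_{k-1}}),\qquad\Lambda_t=\tilde G_t+B_t,\qquad\lambda_t=\Lambda_t-\Lambda_{t-1}.$$
The vectors $\tilde G,B,\Lambda$ start from zero in every phase. Thus $\Lambda_t$ is the learner's estimate with its unknown bias removed.

Every action $b$ on the path from $a$ has $q_b\ge q_a$. So both $|\tilde g_{t,a}|$ and $\mathbb E_t\tilde g_{t,a}^2$ are at most $C\rho_a/\rho$. Together with (1), this gives
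$$\mathbb E_t\lambda_t=g_t,\qquad\mathbb E_t\|\lambda_t\|_*^2\le C/\rho,\qquad\|B_t\|_*^2\le CD_0^2/\rho,\tag{7}$$
where $D_0=0$ if $(\mathrm L)$ holds and $D_0=D$ otherwise.

Let $Q_k=P_{s_k}-P_{s_{k-1}}$, and let $\Lambda^k$ be the final value of $\Lambda$ in phase $k$.

**Lemma 3.** *Against any adaptive opponent with slack $D$, the following hold with probability at least $1-1/T$. For all $t$ and all $a,b\in\mathcal A$, with the widths used in round $t$,*
$$|(\ell_a-\ell_b)^\top(\hat y_t-P_t)|\le\beta\max(\rho_a,\rho_b).\tag{8}$$
*For every phase $k$,*
$$\Phi_k(\Lambda^k)-\Phi_k(0)\le\min_a\{(\ell_a-\ell_{r_k})^\top Q_k+\beta\rho_a^k\}.\tag{9}$$

*Proof.* Suppose that $\xi_t$ are martingale differences with $|\xi_t|\le C\omega_t/\rho$, where $\omega_t$ is positive, predictable and nondecreasing. Since $\rho\ge\sqrt T$, Azuma's inequality gives $\max_t|\sum_{s\le t}\xi_s/\omega_s|\le C\sqrt{\log T}$ with probability at least $1-T^{-2}$. Summation by parts then gives
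$$\Big|\sum_{s\le t}\xi_s\Big|\le C\omega_t\sqrt{\log T}\qquad\text{for all }t.$$
Apply this to each centered $\hat e_t^{ab}$ with $\omega_t=\max(\rho_a,\rho_b)$, and to each centered $\tilde g_{t,a}$ with $\omega_t=\rho_a$. Take a union bound.

By (1) and $D\le\rho$, the objective in (3) is at most $C\sqrt{\log T}$ at $P_t$, and also at the nearest point of $tK$. The same is therefore true at $\hat y_t$. This gives (8) for neighbors, with $C\sqrt{\log T}$ in place of $\beta$. For general $a,b$, sum along their two paths to the root, on which all widths are at most $\max(\rho_a,\rho_b)$.

Finally, $\Lambda_a^k-(\ell_a-\ell_{r_k})^\top Q_k$ is the sum of the centered $\tilde g_{t,a}$ over phase $k$. It is at most $C\rho_a^k\sqrt{\log T}$, so (4) gives (9). The constants above do not depend on $C_1$, which we choose large enough to absorb them. ∎

## A.3 Regret of the phases

Widths can be much larger than $\rho$. The next lemma shows that they nevertheless disappear from the total.

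**Lemma 4.** *Whenever (8) holds,*
$$\sum_k\Big[\sum_aq_a^k\ell_a^\top Q_k+\theta_k\min_a\{\ell_a^\top Q_k+\beta\rho_a^k\}\Big]-\phi(P_T)\le C\rho\log^4T.$$

*Proof.* Put
$$d_a^k=\operatorname{gap}_a(P_{s_k})-\operatorname{gap}_a(P_{s_{k-1}}),\qquad\mu_k=\min_a\{d_a^k+\beta\rho_a^k\}.$$
Because $\theta_k+\sum_aq_a^k=1$, the left side equals $\sum_k\big(\sum_aq_a^kd_a^k+\theta_k\mu_k\big)$.

Let $b_k$ and $\hat b_k$ be actions of $\mathcal A$ with zero gap at $P_{s_k}$ and at $\hat y_{s_k}$, respectively. Let
$$\Gamma=\max_k\max\{\rho^k_{b_k},\rho^k_{\hat b_k}\}.$$

We first bound the cost of the probes. If phase $k$ has one round, then $d_a^k\le1$. Otherwise, round $t=s_k-1$ belongs to the phase and did not end it, so $\operatorname{gap}_a(\hat y_t)<\alpha\rho_a^k$. By (8),
$$d_a^k\le(\ell_a-\ell_{b_k})^\top P_{s_k}\le1+(\alpha+\beta)\rho_a^k+\beta\Gamma.$$
In both cases, $\sum_aq_a^kd_a^k\le\alpha\rho+\beta\Gamma$.

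Next, the choice $a=b_k$ shows that $\mu_k\le\beta\Gamma$. Since $1/2\le\theta_k\le1$, we have $\theta_k\mu_k\le\beta\Gamma+\frac12(\mu_k-\beta\Gamma)$. The left side of the lemma is therefore at most
$$\bar k\alpha\rho+2\bar k\beta\Gamma+\frac12\sum_k(\mu_k-\beta\Gamma).\tag{10}$$
The first term is at most $C\rho\log^4T$, and every term of the last sum is nonpositive. If $\Gamma\le2\rho$, we are done.

Otherwise, choose $k$ and $a\in\{b_k,\hat b_k\}$ with $\rho_a^k=\Gamma$. For $j\le k$, the widths of $a$, $b_j$ and $\hat b_j$ in phase $j$ are at most $\Gamma$. Hence (8) gives
$$|\operatorname{gap}_a(\hat y_{s_j})-\operatorname{gap}_a(P_{s_j})|\le\beta\Gamma\qquad(j\le k).$$
In particular, $\operatorname{gap}_a(P_{s_k})\le\beta\Gamma$.

By (2), $\sum_{j<k}\operatorname{gap}_a(\hat y_{s_j})=\alpha(\Gamma-\rho)\ge\alpha\Gamma/2$. So some $j<k$ has $\operatorname{gap}_a(P_{s_j})\ge(6\bar k-1)\beta\Gamma$. Using action $a$ in the minima that define $\mu_{j+1},\dots,\mu_k$, we get
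$$\sum_{i=j+1}^k(\mu_i-\beta\Gamma)\le\sum_{i=j+1}^kd_a^i\le-(6\bar k-2)\beta\Gamma\le-4\bar k\beta\Gamma.$$
This cancels the middle term of (10). ∎

We say that a selection rule has *excess* $\mathcal E$ if
$$\mathbb E\sum_t\mathbb I(E_t=0)(\ell_{I_t}-\ell_r)^\top p_t\le\mathbb E\sum_k\theta_k\big(\Phi_k(\Lambda^k)-\Phi_k(0)\big)+\mathcal E,$$
where $r$ is the root in round $t$. The expected total loss is then at most
$$\mathbb E\sum_k\Big[\sum_aq_a^k\ell_a^\top Q_k+\theta_k\big(\ell_{r_k}^\top Q_k+\Phi_k(\Lambda^k)-\Phi_k(0)\big)\Big]+\mathcal E.$$
On the event of Lemma 3, apply (9) and Lemma 4. Outside that event, apply (4) with $a=r_k$. Since $\Lambda^k_{r_k}=0$ and all widths are at most $\rho+T$, the sum is then at most $C\bar k(\rho+T)$, and this case has probability at most $1/T$. With (1) and $D\le\rho$, we obtain
$$R_T\le C\rho\log^4T+\mathcal E.\tag{11}$$

## A.4 Regret of TPM-Leader

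By (6), (5) and (7),
$$\nabla\Phi(\tilde G_{t-1})^\top g_t\le\nabla\Phi(\Lambda_{t-1})^\top g_t+\frac{CD_0}\rho\le\mathbb E_t\Phi(\Lambda_t)-\Phi(\Lambda_{t-1})+\frac{C(1+D_0)}\rho.\tag{12}$$
Multiply by $\theta$ and sum over the rounds. The excess is $C(1+D_0)T/\rho$ against every adaptive opponent.

Under $(\mathrm L)$, take $\rho=\sqrt T+D$. Under $(\mathrm L_K)$ alone, take $\rho=\sqrt T+\sqrt{DT}$. In both cases (11) gives $R_T\le C\rho\log^4T$. This proves the upper bounds for classes 1 and 3 and, with $D=0$, the stochastic bound for class 2. It also proves the adaptive bound for class 2 when $D\le T^{1/3}$.

## A.5 Regret of TPM-Momentum

Let the opponent be oblivious, and take $\rho=\sqrt T+(DT)^{2/5}$. Since $D\le T^{2/3}$, we have $\rho\ge\sqrt T+D$ and $\gamma\le1$.

Let $\mathcal G_t$ be the $\sigma$-field generated by $(E_{t'},J_{t'},X_{t'})_{t'\le t}$. These variables determine the phases, widths and blocks, as well as $\tilde G$, $\Lambda$ and $U$. The update rule uses only probes, and the opponent does not react to actions. Hence $\mathcal G_T$ is independent of the variables $\chi_t^i$ and of the randomness used in the trials. This is where we need obliviousness.

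Let $A_t$ be the action produced by the trials in round $t$. We define it in every round, whether or not it is played.

**Lemma 5.** *Given $\mathcal G_T$, the law of $A_t$ is within $C/T$ of $\pi_t$ in total variation.*

*Proof.* We omit the index $t-1$. Given $\mathcal G_T$, the vectors $\hat U^i$ are iid with mean $U$. Each coordinate of $\hat U^i-U$ is a sum of at most $m$ independent centered terms, whose sizes and variances are at most $C/\gamma$. Also, $m+\rho\le3\rho^3/T$. For large $C_2$, Bernstein's inequality gives
$$\Pr(\|\hat U^i-U\|_\infty>\rho/4\mid\mathcal G_T)\le2n\exp\Big(-\frac{c\gamma\rho^2}{m+\rho}\Big)\le T^{-3}.$$

Condition also on $Z$ and on a value of $\hat U^0$ with $\|\hat U^0-U\|_\infty\le\rho/4$. Suppose for the moment that infinitely many copies $\hat U^i$ are available.

A coin's probability is clipped only if $\|\hat U^i-U\|_\infty>\rho/4$. Before clipping, its size is at most $1+CT/(\gamma\rho)\le CT$. Each coin uses a fresh copy, so the coins for a proposal $a$ are independent, with probability of heads
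$$\zeta_a=\frac12-\frac{U_a-\hat U_a^0}\rho+O(T^{-2}).$$
The proposal is accepted with probability
$$e^{2(\zeta_a-1)}=e^{-1}e^{-2(U_a-\hat U_a^0)/\rho}\big(1+O(T^{-2})\big).$$
Multiplying by the proposal weight $e^{-(\tilde G_s+2\hat U^0+Z)_a/\rho}$ cancels $\hat U^0$. The accepted action thus has law $\nabla F(\tilde G_s+2U+Z)$, up to $O(T^{-2})$. Averaging over $Z$ gives $\pi_t$.

It remains to show that $\kappa$ copies suffice. A trial with no coins always succeeds, so more than $\kappa/4$ trials are needed with probability at most $(1-e^{-2})^{\kappa/4}$. The number of coins in $\kappa/4$ trials is Poisson$(\kappa/2)$, which exceeds $\kappa$ with probability at most $e^{-c\kappa}$. Both probabilities are at most $1/T$. ∎

The vector $\pi_t$ is $\mathcal G_{t-1}$-measurable, and $\mathbb E[u_t\mid\mathcal G_{t-1}]=g_t$. The rule plays $J_t$ with probability at most $(\kappa+1)\gamma$. Lemma 5 therefore gives
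$$\mathbb E\sum_t\mathbb I(E_t=0)(\ell_{I_t}-\ell_r)^\top p_t\le\mathbb E\sum_t\theta\,\pi_t^\top u_t+C\rho\log^2T.\tag{13}$$

Consider a block consisting of rounds $s+1,\dots,s'$. Apply (5) with $z=2u_t$ and use $\|u_t\|_*^2\le C/\rho$ to get
$$\sum_{t=s+1}^{s'}\pi_t^\top u_t\le\frac12\big[\Phi(\tilde G_s+2U_{s'})-\Phi(\tilde G_s)\big]+\frac{C(s'-s)}\rho.$$

Let $\Xi=\sum_{t=s+1}^{s'}(\lambda_t-u_t)$. Since $\tilde G_s=\Lambda_s-B_s$, the vector $\Lambda_{s'}=\Lambda_s+U_{s'}+\Xi$ is the midpoint of $\tilde G_s+2U_{s'}$ and $\Lambda_s+B_s+2\Xi$. Concavity, followed by two applications of (5) at $\Lambda_s$, gives
$$\begin{aligned}
\tfrac12\big[\Phi(\tilde G_s+2U_{s'})-\Phi(\tilde G_s)\big]
&\le\Phi(\Lambda_{s'})-\tfrac12\Phi(\Lambda_s+B_s+2\Xi)-\tfrac12\Phi(\Lambda_s-B_s)\\
&\le\Phi(\Lambda_{s'})-\Phi(\Lambda_s)-\nabla\Phi(\Lambda_s)^\top\Xi+\|B_s\|_*^2+2\|\Xi\|_*^2.
\end{aligned}$$
The terms that are linear in the bias $B_s$ have cancelled.

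Both $s$ and $s'$ are bounded stopping times for $(\mathcal G_t)$, and the widths used in the block are $\mathcal G_s$-measurable. The terms of $\Xi$ are martingale differences. By (7) and optional stopping,
$$\mathbb E[\Xi\mid\mathcal G_s]=0,\qquad\mathbb E[\|\Xi\|_*^2\mid\mathcal G_s]\le C\,\mathbb E[s'-s\mid\mathcal G_s]/\rho.$$

Multiply by $\theta$ and sum over the blocks, of which there are at most $T^2/\rho^3+\bar k$. The potentials telescope within each phase. With (13) and (7), the excess is at most
$$C\Big(\frac T\rho+\frac{D^2T^2}{\rho^4}+\frac{\bar kD^2}\rho+\rho\log^2T\Big)\le C\rho\log^2T.$$
By (11), this proves the oblivious bound for class 2.

## A.6 The remaining upper bounds

Assume $(\mathrm G_K)$ and fix $r\in\mathcal A$. By Lemma 1, we can write $\ell_a-\ell_r=\sum_iS_i^\top f_{ai}+w_a$ with $w_a\in W$. In this subsection, take $w_a=0$ and $D_0=0$ if $(\mathrm G)$ holds, and $D_0=D$ otherwise.

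Use a single phase, with all widths equal to $\rho=T^{2/3}+\sqrt{D_0T}$. With probability $\gamma=T^{-1/3}$, play a uniform action $J_t$ and set $\tilde g_{t,a}=Nf_{aJ_t}^\top Y_t/\gamma$. Otherwise, play from $\nabla\Phi(\tilde G_{t-1})$ and set $\tilde g_t=0$.

Now (7) holds with $C/(\gamma\rho)$ as the second-moment bound. So (12) holds with $1/\gamma+D_0$ in place of $1+D_0$. Moreover, $\mathbb E\|\Lambda_T-\sum_tg_t\|_\infty\le C\sqrt{T/\gamma}$. By (4) and (1), every adaptive opponent gives
$$R_T\le C\Big(\gamma T+\frac{(1/\gamma+D_0)T}\rho+\rho+\sqrt{T/\gamma}\Big)+D\le C\big(T^{2/3}+\sqrt{D_0T}\big).$$
This covers classes 4 and 5, and the adaptive bound for class 2 when $D>T^{1/3}$. In class 6, the bound $R_T\le T$ suffices.

## A.7 Lower bounds

Fix neighbors $a,b$ and put $e=\ell_a-\ell_b$. When a condition of Definition 3 fails, we take a pair that violates it.

**A boundary point** The functional $e$ takes both signs on $K$, because the two cells are distinct and full-dimensional. So there is a vector $v$ parallel to $K$ with $e^\top v=1$. For the same reason, a point $p^\circ$ in the relative interior of $\mathcal C_a\cap\mathcal C_b$ lies in the interior of $K$. By Assumption 1, its coordinates are positive.

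No third action $i$ is optimal at $p^\circ$. Otherwise $\ell_i-\ell_b$ would vanish on $\mathcal C_a\cap\mathcal C_b$, and so would equal $\mu e$ on $K$ for some $\mu$. Optimality of $a$ and $b$ on their cells forces $0\le\mu\le1$. The nonempty cell $\mathcal C_i$ would then equal $\mathcal C_a$ or $\mathcal C_b$, or lie in the hyperplane $e^\top p=0$. Each case contradicts Assumption 1.

Let $\eta_t$ be $1$, $-1$ or $0$ according as $I_t$ is $a$, $b$ or another action. Let $N_{\rm out}$ count the rounds of the third kind. Compare all losses with $(\ell_a+\ell_b)/2$. If every $p_t$ is close enough to $p^\circ$, we get
$$R_T\ge c\,\mathbb EN_{\rm out}+\frac12\mathbb E\sum_t\eta_te^\top p_t+\frac12\mathbb E|e^\top P_T|.\tag{14}$$

**Hidden directions** If $e$ lies outside one of the four spaces in Definition 3, choose $x$ orthogonal to that space with $e^\top x=1$. The coordinates of $x$ sum to zero, because $V_{ab}$ contains the all-ones vector. Furthermore:

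- in every case, $S_ax=S_bx=0$;
- in the two global cases, $S_ix=0$ for all $i$;
- in the two cases involving $W$, the vector $x$ is parallel to $K$.

A *stretch* is a fixed interval of rounds in which the opponent plays $p^\circ+\sigma\delta x$, where $\sigma$ is a fresh uniform sign. Here and below, $\delta$ is at most a sufficiently small constant. Randomizing the opponent is legitimate, since the worst-case regret is at least the average.

Let $\nu$ be the expected number of rounds in the stretch with $S_{I_t}x\ne0$. The two values of $\sigma$ give feedback laws whose relative entropy is at most $C\delta^2$ in such a round, and zero in the other rounds. The chain rule and Pinsker's inequality yield
$$|\mathbb E\,\sigma\eta_t|\le C\delta\sqrt\nu\qquad\text{for every round }t\text{ of the stretch}.\tag{15}$$

**Stochastic opponents** If $x$ is parallel to $K$, a single stretch of length $T$ is a mixture of two stochastic opponents. By (14) and (15),
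$$R_T\ge c\,\mathbb EN_{\rm out}+\tfrac12\delta T(1-C\delta\sqrt\nu).$$

- In every game we may take $x=v$ and $\delta=c/\sqrt T$. This gives $c\sqrt T$.
- If $(\mathrm L_K)$ fails, then $\nu\le\mathbb EN_{\rm out}$. Take $\delta=cT^{-1/3}$. Minimizing over $\nu$ gives $cT^{2/3}$.
- If $(\mathrm G_K)$ fails, then $\nu=0$. A constant $\delta$ gives $cT$.

These bounds apply to all three columns. It remains to prove the terms involving $D$, and for these we may assume $D\ge1$.

**Leaving the prior and returning** Fix an integer $1\le\tau\le T/2$, and form $h=\lfloor T/(2\tau)\rfloor\ge T/(4\tau)$ blocks of length $2\tau$. In block $j$, the opponent draws a uniform sign $\sigma_j$. It plays $p^\circ+\sigma_j\delta x$ in the first $\tau_j\le\tau$ rounds, and $p^\circ+\sigma_j\delta(v-x)$ in the next $\tau_j$ rounds. In all other rounds it plays $p^\circ$.

At every time, $P_t=tp^\circ+\delta zv+\delta z'x$ for scalars with $|z|\le t$ and $|z'|\le\tau$. The first two terms form a point of $tK$, so the slack is at most $\delta\tau\|x\|_1$. Since $e^\top(v-x)=0$, only the first $\tau_j$ rounds of each block contribute to the last two terms of (14). In particular,
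$$e^\top P_T=\delta\sum_j\sigma_j\tau_j.$$

**Oblivious opponents** Take $\tau_j=\tau$, and let $\nu_j$ be the value of $\nu$ for the first half of block $j$. We have $\mathbb E|\sum_j\sigma_j|\ge c\sqrt h$ and $\sum_j\nu_j\le\mathbb EN_{\rm out}$. By (14) and (15),
$$R_T\ge c\delta\sqrt{\tau T}+\sum_{j=1}^h\big(c\nu_j-C\delta^2\tau\sqrt{\nu_j}\big).\tag{16}$$

If $(\mathrm G)$ fails, every $\nu_j$ is zero. Take $\tau=\lfloor D\rfloor$ and a constant $\delta\le1/\|x\|_1$. The slack is at most $D$, and $R_T\ge c\sqrt{DT}$.

If $(\mathrm L)$ fails, minimizing (16) over each $\nu_j$ gives
$$R_T\ge c\delta\sqrt{\tau T}-C\delta^4\tau T.\tag{17}$$
Take $\delta=\epsilon(DT)^{-1/5}$ and $\tau=\lfloor D^{6/5}T^{1/5}/2\rfloor$. Since $1\le D\le T^{2/3}$, we have $1\le\tau\le T/2$. The slack is at most $\epsilon\|x\|_1D$, and the right side of (17) is at least $(c\epsilon-C\epsilon^4)(DT)^{2/5}$. A small constant $\epsilon$ gives slack at most $D$ and $R_T\ge c(DT)^{2/5}$.

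**Adaptive opponents** The oblivious bounds still apply, so only one bound remains. Suppose that $(\mathrm L)$ fails. Take $\tau=\lfloor\min\{D,T^{1/3}\}\rfloor$ and a constant $\delta\le1/\|x\|_1$. Let $\tau_j$ be the position in block $j$ of the first action outside $\{a,b\}$, capped at $\tau$. Thus the opponent starts its return as soon as the learner has looked.

Before choosing the action at position $\tau_j$, the learner has seen only feedback whose law does not depend on $\sigma_j$. So $\sigma_j$ is independent of the earlier blocks, $\tau_j$, and the first $\tau_j$ actions of the block, taken together. The middle term of (14) therefore vanishes.

Let $\Sigma=\sum_j\sigma_j\tau_j$. Every block with $\tau_j<\tau$ contributes to $N_{\rm out}$. Expanding one block at a time gives
$$\mathbb E\Sigma^2=\mathbb E\sum_j\tau_j^2\ge\tau^2(h-\mathbb EN_{\rm out}),\qquad\mathbb E\Sigma^4\le3\tau^4h^2.$$

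If $\mathbb EN_{\rm out}\ge h/2$, then (14) gives $R_T\ge cT/\tau\ge c\sqrt{\tau T}$, because $\tau^3\le T$. Otherwise, Hölder's inequality gives
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge c\sqrt{\tau T}.$$
In both cases $R_T\ge c\min\{\sqrt{DT},T^{2/3}\}$. This completes the proof of Theorem 1. ∎

# B Proofs of Corollary 1 and the claims in Section 5.2

**Corollary 1** The upper bounds are special cases of Theorem 1. For the lower bounds, simulate an opponent from Appendix A.7 with slack $D/2$, and play its sampled outcomes $X_t$.

If $\|\sum_{s\le t}(X_s-p_s)\|_1$ ever exceeds $D/4$, abandon the simulation. From then on, play the outcome whose count since that moment is furthest behind its quota under $p^\circ$. No count gets more than one ahead of its quota, so this adds at most $2M$ to the slack. The total slack is at most $3D/4+2+2M\le D$.

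By Azuma's inequality, the simulation is abandoned with probability at most $1/T$, which changes the regret by at most a constant. Replacing $p_t$ by $X_t$ preserves the learner's expected loss. For oblivious opponents, Jensen's inequality shows that it cannot increase the expected loss of the best action. For the adaptive opponent, it increases that loss by at most $C\sqrt T$, which is negligible next to $T^{2/3}$. ∎

**Thin priors** Slack zero for $K_\varepsilon$ implies slack $\varepsilon T$ for $K$, which gives the upper bounds. For the lower bounds, play $p^\circ$ for $\lceil T/2\rceil$ rounds, and then follow Appendix A.7 with slack $\varepsilon T/2$. All running averages lie in $K_\varepsilon$. The initial rounds reveal nothing about the signs and contribute a nonnegative amount to (14). ∎

**Priors on the final average** Use the oblivious construction with one block and $\tau=\lfloor T/2\rfloor$. It ends with $P_T\in TK$. If $(\mathrm G)$ fails, (16) with constant $\delta$ gives $cT$. If $(\mathrm L)$ fails, (17) with $\delta=\epsilon T^{-1/3}$ and a small constant $\epsilon$ gives $cT^{2/3}$. ∎
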